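# Which Segmentation Problems Can Be Approximated?

Claude

*Autonomous unpublished manuscript*

In a *segmentation problem* one chooses $k$ feasible solutions of an optimization problem, and each of many customers takes the one he values most. Kleinberg, Papadimitriou and Raghavan gave a greedy constant-factor approximation for the case in which the solutions can be listed, and asked where else the greedy approach can be made to work. We study this question for 0/1 maximization problems with linear customers.

Our main result covers every class of such problems that is closed under deleting items. It assumes that 3SAT needs circuits of size $2^{n^{1-o(1)}}$ at all large lengths. Suppose that segmentation with nonnegative customers and unrestricted $k$ can be approximated within $\exp((\ln N)^a)$ by polynomial-size circuits, where $N$ is the input length. We show that, for $a<b<1$, the greedy algorithm achieves $O(\exp((\ln N)^b))$ on a quasi-polynomial list of solutions *fixed before any customer is seen*. For matroids, under the same assumption, we characterize exactly when a constant factor is possible. We do the same for customers of arbitrary sign, assuming only $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. For classes closed under disjoint union, with nonnegative customers, we find the exact NP-hardness threshold as $k$ grows: it is the ratio obtained by not segmenting at all.

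Categories and Subject Descriptors: F.2.2 [**Analysis of Algorithms and Problem Complexity**]: Nonnumerical Algorithms and Problems

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Market segmentation, greedy algorithms, hardness of approximation, set systems

## 1. INTRODUCTION

A firm sells the edges of a bipartite graph of maximum degree three, and the bundles it can deliver are the matchings. It knows what each edge is worth to each customer. Since the edges split into three matchings, one well-chosen bundle captures a third of everything the customers want. Now let the firm prepare $k$ bundles and offer each customer his favorite. The optimum may triple. Can an efficient algorithm guarantee any part of the increase?

The same question can be asked of any combinatorial problem. A *domain* is a family $\mathcal D$ of subsets of a set $U$ of $d$ *items*, with $\emptyset\in\mathcal D$. Its members are *solutions*. For a vector $v\in\mathbf R^U$ we write
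$$v(X)=\sum_{e\in X}v_e,\qquad \rho(v)=\max_{X\in\mathcal D}v(X).$$

SEGMENTATION OVER $\mathcal D$. Given rational *customers* $v_1,\dots,v_H\in\mathbf R^U$ and an integer $k$ in unary, choose $X_1,\dots,X_k\in\mathcal D$ to maximize $\sum_i\max_j v_i(X_j)$.

Customers are nonnegative unless we call them *signed*. These problems were introduced by Kleinberg, Papadimitriou and Raghavan [2004]. Their Theorem 4.4 gives a constant-factor approximation when $\mathcal D$ has polynomially many members. Their Theorem 4.3 gives one whenever a greedy step can be approximated, and they ask for the range of problems to which this can be applied.

### Shortlists

Their Theorem 4.4 has an easy extension. Call $L\subseteq\mathcal D$ a *$c$-shortlist* if
$$\max_{X\in L}v(X)\ge\rho(v)/c\qquad\text{for every }v\ge0 .$$
Apply this to the sum of the customers in each optimal segment. It shows that some $k$ members of $L$ earn $1/c$ of the optimum. The greedy algorithm, run on $L$, therefore earns $(1-1/e)/c$ of the optimum [Nemhauser et al. 1978]. In our example, the three matchings form a 3-shortlist.

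A shortlist ignores the data. One would expect to do far better, on some problems, by building solutions to fit the customers. We prove strong limits on this, for all algorithms and for whole families of problems at once.

### Classes of Domains

An optimization problem is modeled as a class $\mathcal P$ of domains, closed under renaming items. The class is *hereditary* if, with each $\mathcal D$, it contains the restriction $\{X\cap E:X\in\mathcal D\}$ to each item set $E\subseteq U$. Catalogs of bounded size, forests, matchings and independent sets of matroids all give hereditary classes. The *direct sum* of two domains on disjoint item sets consists of the unions of one member from each. For graph problems such as these, it corresponds to the disjoint union of graphs.

An arbitrary class need not be computable, so we allow the domain to be preprocessed. Let $\alpha(N)\le1$ be nonincreasing. We call $\mathcal P$ *$\alpha$-approximable* if there is a polynomial $f$ with the following property. For every $\mathcal D\in\mathcal P$ and every $N$, some circuit of size $f(N)$ maps each instance of length at most $N$ to $k$ solutions worth at least $\alpha(N)$ times the optimum. When the domains have descriptions of length polynomial in $d$, any polynomial-time approximation algorithm yields such circuits.

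### Complexity

Earlier work has mostly treated one problem at a time. Alon and Sudakov [1999] studied hypercube segmentation and proved inapproximability for minimization versions. Dodis, Guruswami and Khanna [1999] gave an algorithm for two large catalogs. Feige [2002] ruled out an approximation scheme for two catalogs under an average-case hypothesis. Drygala et al. [2025] asked again about implicitly given solution sets, and obtained a constant factor for matroids when the customers form a product distribution on 0/1 vectors. Shortlists are a case of the *portfolios* of Gupta, Moondra and Singh [2023], and are related to the approximation of convex bodies by polytopes [Barvinok 2014]. We know of no earlier result that deduces their existence from the existence of an algorithm.

Two of our theorems use the following assumption.

HYPOTHESIS A. For every $\gamma>0$ and all sufficiently large $n$, no circuit of size $2^{n^{1-\gamma}}$ decides the satisfiability of 3-CNF formulas with at most $n$ clauses.

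This is the nonuniform, almost-everywhere form of the Almost-ETH of Manurangsi [2026]. He proposes Almost-ETH in place of the Exponential Time Hypothesis, whose refutation he reports. We do not use ETH or Gap-ETH.

### Overview of the Results

Our main result turns an arbitrary approximation algorithm into a shortlist.

THEOREM 1.1. *Assume Hypothesis A, and let $0<a<b<1$. Suppose that the hereditary class $\mathcal P$ is $\exp(-(\ln N)^a)$-approximable. Then there is a constant $C$ such that, for every $\mathcal D\in\mathcal P$ with $d$ items and every $\lambda$ with $1\le\lambda\le(\ln d)^{1-b}$, the domain $\mathcal D$ has a $d^{1/\lambda}$-shortlist of size at most $d^{C\lambda}$.*

Constant $\lambda$ gives polynomial lists of ratio $d^\delta$, for every $\delta>0$. The largest $\lambda$ gives quasi-polynomial lists of ratio $\exp((\ln d)^b)$. So on every hereditary class, the greedy algorithm on a fixed quasi-polynomial list matches every polynomial-size algorithm, up to an arbitrarily small change in the exponent $a$. The conclusion holds in particular wherever a constant-factor greedy step can be implemented efficiently.

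In three broad cases we obtain exact answers.

THEOREM 1.2. *Assume Hypothesis A. For a hereditary class of matroids, the following are equivalent:*

1. *It is approximable within a constant.*
2. *It has $O(1)$-shortlists of polynomial size.*
3. *For some constants $c$ and $r$, the ground set of every member is the union of $c$ independent sets and a set of rank at most $r$.*

The *fractional covering number* $c(\mathcal D)$ is the least total weight that can be placed on solutions so that every item lying in some solution is covered with weight at least 1. We ignore the domain $\{\emptyset\}$.

THEOREM 1.3. *Let $\mathcal P$ be closed under direct sums, and let $c=\sup_{\mathcal D\in\mathcal P}c(\mathcal D)\le\infty$. The best single solution always earns at least $1/c$ of the best $k$-segmentation. For every $\epsilon>0$ there is $\gamma>0$ such that, for every sufficiently large fixed $k$, it is NP-hard to earn $1/c+\epsilon$ of it, even with $2^{\gamma k}$ solutions.*

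Thus the threshold in our opening example is exactly $1/3$. It is also $1/3$ for forests in simple planar graphs, and it is $1/\Delta$ for matchings in bipartite graphs of maximum degree $\Delta$.

THEOREM 1.4. *Assume $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. With signed customers, a hereditary class is approximable within a constant if and only if its domains have polynomially many solutions.*

For hereditary 0/1 problems, this is the exact converse of Theorem 4.4 of Kleinberg et al. [2004].

Section 2 derives Theorems 1.3 and 1.4 from a theorem of Chan. Section 3 constructs instances of catalog segmentation that remain hard when the algorithm may use much larger catalogs. Section 4 plants these instances in an arbitrary domain, and proves Theorems 1.1 and 1.2.

## 2. DIRECT SUMS

For a random customer $z$, full personalization is worth $\mathbf E\,\rho(z)$, and a single decision is worth $\rho(\mathbf E z)$. We show that, over direct sums, these two extremes cannot be told apart.

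LEMMA 2.1. *Let $\mathcal D$ be a domain. Let $z$ be a random vector taking finitely many rational values, with $|z(X)|\le1$ for all $X\in\mathcal D$. For every $\epsilon>0$ there is $\gamma>0$ such that, for all large $k$, it is NP-hard to distinguish the following instances over direct sums of copies of $\mathcal D$:*

- *some $k$ solutions earn at least $\mathbf E\,\rho(z)-\epsilon$;*
- *no $\lfloor2^{\gamma k}\rfloor$ solutions earn more than $\rho(\mathbf Ez)+\epsilon$.*

*If $z$ is nonnegative, so are the customers.*

We use the main theorem of Chan [2016], with soundness in the form that its proof establishes.

THEOREM 2.2. (See [Chan 2016].) *Fix a finite abelian group $G$, an integer $q\ge3$ and $\delta>0$. Let $C\le G^q$ be a subgroup such that any two coordinates of a uniform element of $C$ are uniform on $G^2$. An instance consists of disjoint sets of variables $I_1,\dots,I_q$ and an explicit distribution on pairs $(u,\sigma)\in(I_1\times\dots\times I_q)\times G^q$. It is NP-hard to distinguish the following cases:*

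- *for some $G$-valued assignment $x$, the vector $(x(u_i)-\sigma_i)_{i\le q}$ lies in $C$ with probability at least $1-\delta$;*
- *for every $x$, this vector is within statistical distance $\delta$ of uniform on $G^q$.*

*Proof of Lemma 2.1:* It suffices to prove the lemma with errors $O(\epsilon)$. After a small change in the probabilities, we may assume $z=z_g$, where $g$ is uniform in a finite field $G$.

Let $h$ be largest with $|G|^h\le k$. Pick a nonzero vector from each of the $q=(|G|^h-1)/(|G|-1)$ one-dimensional subspaces of $G^h$. Let $C$ consist of the evaluations of linear forms at these vectors. Then Theorem 2.2 applies, $|C|\le k$, and $q\ge k/|G|^2$. Take $\delta=\min(\epsilon,|G|^{-q})$.

Use one copy of $\mathcal D$ for each variable. For each $(u,\sigma)$ and each $\omega\in C$, form the customer that equals $z_{\sigma_i+\omega_i}/q$ on copy $u_i$, for $i\le q$, and is zero elsewhere. We scale it by the probability of $(u,\sigma,\omega)$, with $\omega$ uniform. The objective is then an expectation over the unscaled customers.

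Suppose $x$ is as in the first case. For each $\omega'\in C$, form the solution that is optimal for $z_{x(y)+\omega'_i}$ on the copy of each variable $y\in I_i$. If $x(u)-\sigma\in C$, then for every $\omega$ some $\omega'$ satisfies $x(u)+\omega'=\sigma+\omega$. That solution is optimal for the customer in all $q$ of his copies. Since each $\sigma_i+\omega_i$ is uniform, the total is at least $\mathbf E\rho(z)-2\delta$.

In the second case, fix a solution $(Y_y)$, and put $\mu=(1+\rho(\mathbf Ez))/2$. For each variable $y$, choose $F_y:G\to[0,1]$ with mean exactly $\mu$ and with $F_y(g)\ge(1+z_g(Y_y))/2$. Draw the values $x(y)$ independently, with $\Pr[x(y)=g]=F_y(g)/(\mu|G|)$. For every $J\subseteq\{1,\dots,q\}$,
$$\mathbf E\prod_{i\in J}F_{u_i}(\sigma_i+\omega_i)=(\mu|G|)^{|J|}\Pr[x(u_i)-\sigma_i=\omega_i\text{ for all }i\in J]\le2\mu^{|J|}.$$
For $t\ge0$ and $F\in[0,1]$ we have $e^{tF}\le1+(e^t-1)F$. So the moment generating function of $\sum_iF_{u_i}(\sigma_i+\omega_i)$ is at most twice that of a binomial variable with parameters $q$ and $\mu$. By Hoeffding's bound, the solution gives a customer more than $\rho(\mathbf Ez)+\epsilon$ with probability at most $2e^{-\epsilon^2q/2}$. A union bound over $2^{\gamma k}$ solutions, with $\gamma=\epsilon^2/(4|G|^2)$, completes the proof. ■

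*Proof of Theorem 1.3:* Discard the items that lie in no solution, and let $v$ be the sum of the customers. The optimum is at most $v(U)$. Averaging over a fractional cover gives $\rho(v)\ge v(U)/c(\mathcal D)$.

For the lower bound, choose $\mathcal D$ with $1/c(\mathcal D)$ close to $1/c$. By linear programming duality, there is a distribution $p$ on the remaining items with $\rho(p)=1/c(\mathcal D)$. Let $z$ be the unit vector of an item drawn from $p$. Then $\mathbf E\rho(z)=1$ and $\rho(\mathbf Ez)=1/c(\mathcal D)$, and Lemma 2.1 applies. ■

*Proof of Theorem 1.4:* With polynomially many solutions, the case $k=1$ is solved by enumeration. For $k\ge2$, Theorem 4.4 of Kleinberg et al. [2004] gives the ratio $1-(1-1/k)^{k-1}\ge1/2$.

Otherwise, the lemma of Sauer [1972] and Shelah [1972] shows that the domains shatter arbitrarily large sets. By heredity, the class contains every power set, that is, every direct sum of copies of $\{\emptyset,\{e\}\}$. Apply Lemma 2.1 with $z$ uniform on $\{+1,-1\}$. Here $\mathbf E\rho(z)=1/2$ and $\rho(\mathbf Ez)=0$. ■

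## 3. OVERSIZED CATALOGS

A general domain has no independent blocks in which to write an assignment. We will instead be able to imitate catalog segmentation inside it, but with poor control over the size of the catalogs. We therefore need instances on which much larger catalogs do not help.

A *gap formula of size $n$* has between $n/2$ and $n$ clauses. Each clause has three literals, possibly repeated, and each variable occurs at most $\Delta$ times. Either the formula is satisfiable, or every assignment falsifies at least $\gamma_0n$ clauses.

For suitable absolute constants $\Delta$ and $\gamma_0>0$, the PCP theorem of Dinur [2007] reduces 3SAT with $n/\mathrm{polylog}\,n$ clauses to gap formulas of size $n$. (Take disjoint copies to reach $n/2$ clauses.) So under Hypothesis A, for every $\gamma>0$ and all large $n$, no circuit of size $2^{n^{1-\gamma}}$ decides gap formulas of size $n$.

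THEOREM 3.1. *For every $\theta\in(0,1)$ there are $\gamma\in(0,\theta)$ and an algorithm with the following behavior. Given a gap formula of large size $n$, it outputs a set $V$, probability distributions $w_1,\dots,w_H$ on $V$, and positive integers $k$ and $m$. The running time and the numbers $|V|,H,k,m$ are all $\exp(o(n^{1-\gamma}))$. Put $g=10\lceil\exp(n^{1-\theta})\rceil$.*

1. *If the formula is satisfiable, there are $k$ subsets of $V$ of size at most $m$ such that every $w_i$ gives mass at least $1-1/g$ to one of them.*
2. *Otherwise, any sets $Z_1,\dots,Z_k\subseteq V$ of size at most $gm$ satisfy $\frac1H\sum_i\max_jw_i(Z_j)\le1/g$.*

Customers will be partial views of a random satisfying assignment, and the elements of $V$ will be smaller views. The proof draws on three earlier ideas. Counting complete multipartite patterns of partial assignments is due to Manurangsi [2026], in work that first appeared in 2017. Using zero knowledge to obtain a cover goes back to Feige and Kilian [1998]. The last step is the blowing-up method of Ahlswede, Gács and Körner [1976].

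### 3.1 Hiding the Assignment

The reduction must generate views of a satisfying assignment without knowing one. We arrange this by secret sharing, as in zero-knowledge PCPs [Kilian et al. 1997].

Fix an integer $\kappa\ge1$ such that $K=2^\kappa$ and $q=3\kappa+3$ satisfy $K>(\Delta+1)q$. Sums of bits are taken modulo 2. Replace each variable $y$ by $K$ *shares* $y_a$, for $a\in\{0,1\}^\kappa$, which represent $y=\sum_ay_a$. For a literal $\lambda$ on $y$, put $\lambda_a=y_a$, except that $\lambda_0=y_0+1$ when $\lambda$ is positive. Then $\sum_a\lambda_a=1$ exactly when $\lambda$ is false.

For each clause $(\lambda,\lambda',\lambda'')$, take a copy of the cube graph on $\{0,1\}^{3\kappa}$, with a new bit $z_f$ for each edge $f$. At the vertex $j=(a,a',a'')$ impose the equation
$$\sum_{f\ni j}z_f=\psi_j,\qquad\text{where }\psi_j=\lambda_a\lambda'_{a'}\lambda''_{a''}.$$
Each equation involves at most $q$ bits. Since the cube is connected, the equations of a clause can be solved for $z$ if and only if $\sum_j\psi_j=0$, that is, if and only if the clause is true.

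Let $I$ be the set of all bits and let $\ell=|I|$, so that $n\le\ell=O(n)$. A *partial assignment* is a string $\sigma\in\{0,1,*\}^I$, and $|\sigma|$ is its number of assigned bits. It is *valid* if it satisfies every equation all of whose bits it assigns.

If a valid partial assignment assigns all the edge bits and shares of a clause, then that clause is true. Each bit belongs to at most $\Delta$ clauses. Therefore:

(∗) *If the formula is unsatisfiable, every valid partial assignment leaves at least $\gamma_0n/\Delta$ bits unassigned.*

If the formula is satisfiable, fix a satisfying assignment. A *random encoding* $x\in\{0,1\}^I$ is obtained by choosing uniform shares with the correct sums, and then a uniform solution $z$ for each clause.

Partition $I$ into *blocks*: the shares of one variable, or the edge bits of one clause. Call $P\subseteq I$ *safe* if it meets every block in at most $q$ bits.

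LEMMA 3.2. *From the formula and a safe set $P$, one can compute in time $2^{O(|P|)}\mathrm{poly}(n)$ a distribution $\nu_P$ on valid assignments to $P$, whose probabilities are multiples of $2^{-4|P|}$. If the formula is satisfiable, $\nu_P$ is the law of a random encoding restricted to $P$.*

PROOF. Consider one clause, and delete from its cube the set $R$ of edges that lie in $P$. Any set of at most half the vertices of a cube has at least as many boundary edges as vertices. Since $K^3>2q\ge 2|R|$, one component of the remaining graph contains more than half the vertices. Call the other components *small*. By the same fact, they contain at most $|R|$ vertices in total.

Suppose $\sum_j\psi_j=0$. An assignment to $R$ extends to a solution if and only if
$$\sum_{f\in\partial A}z_f=\sum_{j\in A}\psi_j\tag{1}$$
for every component $A$. The condition for the large component follows from the others. So the restriction to $R$ of a uniform solution is uniform subject to (1) for the small components. These conditions can be met for any values of $\psi$ on the small components, since the total parity can be corrected on the large one.

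Call a share *relevant* if it lies in $P$, or if it occurs in $\psi_j$ for a vertex $j$ of a small component. There are at most $3|P|$ relevant shares. Each variable has at most $q+\Delta q<K$ of them, so in a random encoding they are independent and uniform.

Define $\nu_P$ by drawing the relevant shares uniformly, and then drawing the bits of each $R$ uniformly subject to (1) for the small components. If all the bits of the equation at $j$ lie in $P$, then $\{j\}$ is a small component, and (1) is that equation. Hence the outcome is valid. ■

### 3.2 Counting Compatible Views

Set
$$\gamma=\frac{\theta}{10q},\qquad \epsilon=\frac1{\lceil n^{2\gamma}\rceil},\qquad t=\left\lceil\frac{\Delta(2q\ell+n)}{\epsilon\gamma_0n}\right\rceil,\qquad \zeta=t^{-q},\qquad\beta=\zeta^2 .$$
Thus $\zeta=\Theta(\epsilon^q)=\Theta(n^{-\theta/5})$.

Give each partial assignment the weight $\mu(\sigma)=\epsilon^{|\sigma|}(1-\epsilon)^{\ell-|\sigma|}$. The restrictions of any one full assignment have total weight 1. The weight of a tuple is the product of the weights of its entries. A $q$-tuple of partial assignments is *compatible* if its entries agree wherever they overlap and their union is valid.

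LEMMA 3.3. *Suppose the formula is unsatisfiable, and let $Z$ be any set of partial assignments. The compatible tuples in $Z^q$ have total weight at most $e^{-\zeta n}\max(1,\mu(Z))^q$.*

PROOF. Consider arrays of partial assignments with $q$ rows and $t$ columns. A *transversal* consists of one entry from each row. Call an array *good* if all its transversals are compatible. For a good array, let $A_j\subseteq I\times\{0,1\}$ be the set of bit–value pairs used in row $j$.

If one row uses both values of a bit, then no other row uses that bit, and it contributes $2\le q-1$ to $\sum_j|A_j|$. Any other bit contributes at most $q$. It contributes exactly $q$ only if all rows use it with one common value, and we call such bits *full*.

The values of the full bits form a valid partial assignment. Indeed, take an equation all of whose bits are full. It has at most $q$ bits, and for its $j$th bit we may choose an entry of row $j$ that assigns it. These entries extend to a compatible transversal, so the equation holds. By (∗),
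$$\sum_j|A_j|\le q\ell-\gamma_0n/\Delta .$$

Let $n_{ji}$ be the number of values that $A_j$ contains for bit $i$. The partial assignments that use only pairs from $A_j$ have total weight
$$\prod_{i\in I}(1-\epsilon+\epsilon n_{ji})\le e^{\epsilon(|A_j|-\ell)}.$$
There are at most $4^{q\ell}$ choices of $(A_1,\dots,A_q)$. So the good arrays have total weight at most $4^{q\ell}e^{-\epsilon t\gamma_0n/\Delta}\le e^{-n}$.

Put $M=\mu(Z)$, which we may assume is positive. Let $\eta$ be the probability that $q$ independent samples from $Z$, drawn in proportion to $\mu$, are compatible. Replace one sample at a time by $t$ independent samples, applying Jensen's inequality each time. This shows that a random array is good with probability at least $\eta^{t^q}$; it is the box argument of Erdős [1964]. Hence $\eta^{t^q}M^{qt}\le e^{-n}$, and so
$$\eta M^q\le e^{-\zeta n}M^{q(1-t^{1-q})}\le e^{-\zeta n}\max(1,M)^q.\qquad■$$

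### 3.3 The Customers

*Proof of Theorem 3.1:* Draw a *pattern* $B\in\{0,1\}^{I\times\mathbf Z_q}$ whose entries are independently 1 with probability $\epsilon$. Let $|B|$ be its number of ones, and let $P(B)\subseteq I$ be its set of nonzero rows.

The $O(n)$ blocks are disjoint and have constant size. So $P(B)$ is safe with probability at least $\exp(-O(\epsilon^{q+1}n))=e^{-o(\zeta n)}$. The probability that $|B|>2q\epsilon\ell$ is at most $e^{-q\epsilon\ell/3}$, which is far smaller.

When $P(B)$ is safe and $|B|\le2q\epsilon\ell$, draw $\tau$ from $\nu_{P(B)}$. Classify the resulting pairs $S=(B,\tau)$ by the number $u=|B|$ and by the integer $h$ with $2^{-h-1}<\nu_{P(B)}(\tau)\le2^{-h}$. There are $O(n^2)$ classes. Let $\mathcal S$ be the most probable one, so that its probability is $e^{-o(\zeta n)}$. From now on, $u$ and $h$ refer to $\mathcal S$.

Define $m_0$ by $1/m_0=\epsilon^{u/q}(1-\epsilon)^{\ell-u/q}$. Each pattern with $u$ ones has probability $m_0^{-q}$. Therefore $H=|\mathcal S|$ satisfies
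$$H\ge2^hm_0^q\,e^{-o(\zeta n)}.\tag{2}$$
We also have
$$\mu(\sigma)=\frac1{m_0}\left(\frac{\epsilon}{1-\epsilon}\right)^{|\sigma|-u/q}.\tag{3}$$

For $S=(B,\tau)\in\mathcal S$ and $\xi\in\mathbf Z_q^I$, let $S[\xi]$ be the restriction of $\tau$ to $\{i:B_{i,\xi_i}=1\}$. The output is as follows.

- $V$ is the set of partial assignments $\sigma$ with $|\sigma|\le u$.
- For each $S\in\mathcal S$, the distribution $w_S$ is the law of $S[\xi]$ for uniform $\xi$.
- $k=2^{h+1}n$, and $m$ is an integer between $m_0\epsilon^{-\beta\ell}$ and twice that number.

We have $u=O(\epsilon n)$, $h\le4u$ and $\beta\le\epsilon$, and each $w_S$ is a product distribution. So all sizes and the running time are $\exp(O(\epsilon n\log n))=\exp(o(n^{1-\gamma}))$.

The size $|S[\xi]|$ is a sum of $\ell$ independent indicators, with mean $u/q$. By Hoeffding's inequality, each of the events $|S[\xi]|>u/q+\beta\ell$ and $|S[\xi]|<u/q-\beta\ell$ has probability at most $e^{-2\beta^2\ell}$. Note that $\beta^2\ell=\Theta(n^{1-4\theta/5})$ grows faster than $\ln g$.

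*The satisfiable case.* By Lemma 3.2, a random encoding agrees with the assignment $\tau$ of a given $S$ with probability more than $2^{-h-1}$. So $k$ independent encodings all disagree with it with probability at most $e^{-n}<1/H$. Hence there are $k$ encodings such that every $S$ agrees with one of them.

For each of these encodings, take the set of its restrictions in $V$ of size at most $u/q+\beta\ell$. By (3), each such restriction has weight at least $\epsilon^{\beta\ell}/m_0$. Their total weight is at most 1, so there are at most $m$ of them. If $S$ agrees with the encoding, then $w_S$ gives this set mass at least $1-e^{-2\beta^2\ell}\ge1-1/g$.

*The unsatisfiable case.* Let $|Z|\le gm$. Say that $Z$ *captures* $S$ if $w_S(Z)\ge2e^{-\beta^2\ell/2}$. We bound the number of captured $S$.

Let $Z^-$ consist of the members of $Z$ of size at least $u/q-\beta\ell$. Let $Z^+$ consist of all strings in $\{0,1,*\}^I$ within Hamming distance $\beta\ell$ of $Z^-$. By (3), each member of $Z^+$ has weight at most $\epsilon^{-2\beta\ell}/m_0$. Thus
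$$\mu(Z^+)\le gm\,(2e/\beta)^{\beta\ell}\,\epsilon^{-2\beta\ell}/m_0=e^{o(\zeta n)}.\tag{4}$$

In a product probability space with $\ell$ coordinates, every event $A$ satisfies
$$\Pr[A]\cdot\Pr[\mathrm{dist}(\cdot,A)>\beta\ell]\le e^{-\beta^2\ell}.$$
This follows by applying the bounded differences inequality [McDiarmid 1989] to both tails of the Hamming distance from $A$.

Suppose $S$ is captured, and take $A=\{\xi:S[\xi]\in Z^-\}$. Then $\Pr[A]\ge e^{-\beta^2\ell/2}$. Changing one coordinate of $\xi$ changes at most one symbol of $S[\xi]$. Hence
$$\Pr[S[\xi]\notin Z^+]\le e^{-\beta^2\ell/2}\le1/(2q).$$
Write $\xi+j$ for the result of adding $j$ to every coordinate of $\xi$. With probability at least $1/2$, the tuple
$$T_\xi(S)=(S[\xi],S[\xi+1],\dots,S[\xi+q-1])$$
lies in $(Z^+)^q$. Fix a $\xi$ for which this holds for at least half of the captured $S$.

The tuple $T_\xi(S)$ is compatible, since its union is $\tau$. It determines both $B$ and $\tau$, and its weight is exactly $m_0^{-q}$. By Lemma 3.3 and (4), the set $Z$ captures at most $2m_0^qe^{-\zeta n+o(\zeta n)}$ members of $\mathcal S$.

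By (2) and the choice of $k$, any $k$ such sets together capture at most an $e^{-\zeta n+o(\zeta n)}$ fraction of $\mathcal S$. The average in part 2 is therefore at most $2e^{-\beta^2\ell/2}+e^{-\zeta n+o(\zeta n)}\le1/g$. ■

## 4. HEREDITARY CLASSES

Fix a domain and a distribution $p$ on its items. Let $\hat p_s$ be the empirical distribution of $s$ independent samples from $p$. The *sampling profile* of $p$ is
$$\varphi_p(s)=\mathbf E\,\rho(\hat p_s),$$
the expected fraction of the sample that one solution can hold. For real $s$ we put $\varphi_p(s)=\varphi_p(\lceil s\rceil)$.

The profile is nonincreasing, because $\rho$ is convex and $\hat p_{s+1}$ is the average of the empirical distributions obtained by omitting one sample. If $p$ is supported on at most $D$ items, then
$$\varphi_p(s)\le\rho(p)+\mathbf E\|\hat p_s-p\|_1\le\rho(p)+\sqrt{D/s}.\tag{5}$$

We first show that an approximation algorithm prevents any profile from falling quickly. We then show that this forces shortlists to exist.

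### 4.1 Profiles Fall Slowly

LEMMA 4.1. *Assume Hypothesis A, and let $\mathcal P$ be hereditary and $\alpha$-approximable. Let $\theta\in(0,1)$ and $\Gamma(s)=\exp((\ln s)^{1-\theta})$. There is $s_0$ such that, for all $\mathcal D\in\mathcal P$, all $p$ and all $s\ge s_0$,*
$$\varphi_p(s\,\Gamma(s))\ge\alpha(s^2)\,\varphi_p(s)-1/\Gamma(s).$$

PROOF. Suppose the inequality fails for some $\mathcal D$ and $p$ at a large $s$. Take $\gamma$ from Theorem 3.1, and put $n=\lceil(\ln s)^{1/(1-\gamma)}\rceil$. We build a circuit of size $s^{O(1)}=\exp(O(n^{1-\gamma}))$ for gap formulas of size $n$. The implied constants do not depend on $\mathcal D$ or $p$, so for large $s$ this contradicts Hypothesis A.

The numbers $|V|,H,k,m,g$ of Theorem 3.1 are all $s^{o(1)}$, and $g\ge10\,\Gamma(s)$. By adding unused elements, we may assume that $V$ is the same set for all formulas of size $n$, and that $|V|\ge gm$.

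For each $y\in V$, draw a sequence of $\lfloor s\rfloor$ independent items from $p$. Call the result a *table*. Put $Q=\lfloor s/m\rfloor=s^{1-o(1)}$, and let $\pi(y)$ be the empirical distribution of the first $Q$ items drawn for $y$. Extend $\pi$ linearly to vectors on $V$.

Our instance has customers $\pi(w_i)/H$ and $k$ segments. Its domain is the restriction of $\mathcal D$ to the items in the table. This domain belongs to $\mathcal P$, and the instance has length at most $s^2$. Write OPT for its optimum, and $u_A$ for the uniform distribution on $A\subseteq V$.

*The satisfiable case.* Enlarge each of the $k$ sets $A$ given by Theorem 3.1 to size exactly $m$. Let $Y_A$ be an optimal solution for $\pi(u_A)$, chosen as a function of that vector alone. By symmetry, every $y\in A$ satisfies
$$\mathbf E[\pi(y)(Y_A)]=\varphi_p(Qm)\ge\varphi_p(s).$$
Hence $\mathbf E[\mathrm{OPT}]\ge\varphi_p(s)-1/g$. Since $0\le\mathrm{OPT}\le1$, with probability at least $1/g$ we have
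$$\mathrm{OPT}\ge\varphi_p(s)-2/g.\tag{6}$$

*The unsatisfiable case.* Put $M=gm$, so that $QM\ge s\,\Gamma(s)$. For $|A|=M$, the vector $\pi(u_A)$ is the empirical distribution of $QM$ independent samples. By the bounded differences inequality and a union bound,
$$\rho(\pi(u_A))\le\varphi_p(s\,\Gamma(s))+1/g\qquad\text{for all $A$ with }|A|=M,\tag{7}$$
except with probability $(|V|e^{-2Q/g^2})^M\le e^{-\sqrt s}$.

Assume (7). Let $w$ be any distribution on $V$, and let $Z$ be its $M$ heaviest elements. Spread the mass $w(Z)$ evenly over $Z$. The resulting distribution $w'$ has all entries at most $1/M$, so it is a convex combination of the $u_A$ with $|A|=M$. It agrees with $w$ outside $Z$. Therefore
$$\rho(\pi(w))\le w(Z)+\rho(\pi(w'))\le w(Z)+\varphi_p(s\,\Gamma(s))+1/g .$$
Apply this to the average of the $w_i$ in each segment of an optimal segmentation, and weight the segments by their sizes. By part 2 of Theorem 3.1, the terms $w(Z)$ contribute at most $1/g$. Thus
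$$\mathrm{OPT}\le\varphi_p(s\,\Gamma(s))+2/g.\tag{8}$$

*The circuit.* Draw $gn^2$ independent tables. There are only $2^{O(n\log n)}$ formulas. So, with positive probability, every satisfiable formula satisfies (6) for some table, and every unsatisfiable formula satisfies (8) for all tables. Fix such tables, together with approximation circuits for the corresponding restrictions of $\mathcal D$.

Given a formula, run all these circuits and compute the best value obtained. In the satisfiable case it is at least $\alpha(s^2)\varphi_p(s)-2/g$. In the unsatisfiable case it is at most $\varphi_p(s\,\Gamma(s))+2/g$. By our supposition, these bounds differ by more than $1/\Gamma(s)-4/g\ge6/g$. A fixed threshold therefore decides the formula. ■

LEMMA 4.2. *Assume Hypothesis A. Let $\mathcal P$ be hereditary and $\exp(-(\ln N)^a)$-approximable, and let $0<a<b<1$. There is $s_1$ with the following property. Let $p$ be supported on at most $D$ items of a domain in $\mathcal P$, and let $s_1\le s\le D^2$. Then*
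$$\varphi_p(s)\ge\exp(-(\ln s)^b)\quad\text{implies}\quad\rho(p)\ge\exp(-5(\ln D)^b).$$

PROOF. Choose $0<\theta<\min(b-a,1-b)$. Put $x=\ln s$ and $x'=x+x^{1-\theta}$. For large $x$, Lemma 4.1 gives
$$\varphi_p(e^{x'})\ge e^{-(2x)^a-x^b}-e^{-x^{1-\theta}}\ge\tfrac12e^{-(2x)^a-x^b}\ge e^{-(x')^b}.$$
The second step uses $1-\theta>b$. The third uses $(x')^b-x^b=\Omega(x^{b-\theta})$ and $b-\theta>a$.

So the hypothesis passes from $s$ to $s\,\Gamma(s)\le s^2$. Iterating, we reach some $s'$ with $D^2\le s'\le D^4$. By (5),
$$\rho(p)\ge\exp(-4(\ln D)^b)-D^{-1/2}\ge\exp(-5(\ln D)^b),$$
since $D\ge\sqrt{s_1}$ is large. ■

### 4.2 Shortlists from Conditioning

Call a tuple of items *feasible* if its entries all lie in one solution. A distribution $p$ is *$(r,\kappa)$-free* if some distribution $\Lambda$ on feasible $r$-tuples has relative entropy $\mathrm{KL}(\Lambda\,\|\,p^{\otimes r})\le\kappa$. Logarithms are natural.

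The next lemma needs no complexity assumption. Its conditioning step is the entropy argument familiar from correlation rounding [Barak et al. 2011; Raghavendra and Tan 2012].

LEMMA 4.3. *Let $\mathcal D$ have $d\ge2$ items, let $c\ge1$ and $\kappa>0$, and put $J=\lceil2r(\ln d)/\kappa\rceil$. If every $(r,\kappa)$-free $p$ has $\rho(p)\ge1/c$, then $\mathcal D$ has a $4c$-shortlist of size at most $\lceil4c\,d^{rJ+2}\rceil$.*

PROOF. A *probe* is a vector $v\in\{0,1,\dots,2d\}^U$ that is supported within a solution and has $v(U)\ge d$. A solution $Y$ *serves* $v$ if $v(Y)\ge v(U)/(2c)$. We claim that, in any nonempty set of probes, some solution serves at least a $d^{-rJ}/(4c)$ fraction.

Pick $v$ uniformly from the set. Given $v$, draw items $e_1,e_2,\dots$ independently from $v/v(U)$. Let $h_j$ be the conditional entropy of $e_{j+1}$ given $e_1,\dots,e_j$. The $h_j$ are nonincreasing and lie in $[0,\ln d]$. So some $j\le r(J-1)$ has $h_j-h_{j+r}\le(\ln d)/J$.

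Given $e_1,\dots,e_j$, let $p$ be the conditional law of $e_{j+1}$, and let $\Lambda$ be that of the feasible tuple $(e_{j+1},\dots,e_{j+r})$. Every marginal of $\Lambda$ is $p$. Hence
$$\mathbf E\,\mathrm{KL}(\Lambda\,\|\,p^{\otimes r})=\sum_{i=0}^{r-1}(h_j-h_{j+i})\le\kappa/2 .$$
So $p$ is $(r,\kappa)$-free with probability at least $1/2$. Fix an outcome of $(e_1,\dots,e_j)$ for which this holds and whose probability is at least $d^{-j}/2$.

Some solution $Y$ has $p(Y)\ge1/c$. Now $p(Y)$ is the conditional expectation of $v(Y)/v(U)$. Thus $Y$ serves $v$ with conditional probability at least $1/(2c)$, which proves the claim.

There are fewer than $e^{d^2}$ probes. Applying the claim repeatedly to the unserved ones, we serve them all with a list $L$ of the stated size.

Finally, let $w\ge0$ have $\rho(w)=w(X)>0$, where $X\in\mathcal D$. Put $v_e=\lfloor2d\,w_e/w(X)\rfloor$ for $e\in X$, and $v_e=0$ elsewhere. This is a probe. If $Y\in L$ serves it, then
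$$w(Y)\ge\frac{w(X)}{2d}\,v(Y)\ge\frac{\rho(w)}{4c}.\qquad■$$

### 4.3 The Main Theorem

To keep the list short, we must let $\kappa$ be as large as a constant times $(\ln d)/\lambda$. Independent samples from a free distribution may then be feasible only very rarely, so Lemma 4.2 does not apply directly. We get around this by applying it twice, the first time to an array of constant size. The array is built from conditionally independent copies, as in entropy proofs of Sidorenko-type inequalities [Szegedy 2014].

*Proof of Theorem 1.1:* Choose $a<b_1<b_2<b$. Fix an integer $r\ge2$ that exceeds the constants $s_1$ of Lemma 4.2 for $b_1$ and $b_2$. Put $\eta=\exp(-5(2\ln r)^{b_1})$. We take $r$ so large that
$$\exp(-(\ln r)^{b_1})\le\tfrac12\qquad\text{and}\qquad\eta-1/r\ge\exp(-(\ln r)^{b_2}).$$
We may assume that $d$ is large, since otherwise $\mathcal D$ itself is a suitable shortlist once $C$ is large enough. Put
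$$T=\frac{\ln d}{2\lambda}\ge\frac{(\ln d)^b}2,\qquad\kappa=\frac T{2r^{r+2}} .$$
We show that every $(r,\kappa)$-free $p$ has $\rho(p)\ge4d^{-1/\lambda}$. Lemma 4.3, in which $J=O(\lambda)$, then gives the theorem.

Draw a feasible tuple $(e_1,\dots,e_r)$ from a distribution $\Lambda$ witnessing that $p$ is free. For $i=1,\dots,r$ in turn, let $p_i$ be the conditional law of $e_i$ given all the other entries currently present. Replace $e_i$ by a row of $r$ independent samples from $p_i$. This produces an $r\times r$ array.

Substituting any one of these samples for $e_i$ preserves the joint law. So every transversal of the final array has law $\Lambda$, and with probability 1 all transversals are feasible.

Consider the relative entropy of the current entries with respect to independent samples from $p$. Just before step $i$, the chain rule writes it as a nonnegative term for the other entries plus $\mathbf E\,\mathrm{KL}(p_i\|p)$. Step $i$ multiplies the second term by $r$ and leaves the first unchanged. By induction,
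$$\mathbf E\,\mathrm{KL}(p_i\,\|\,p)\le r^{i-1}\kappa\le r^r\kappa.\tag{9}$$

Fix an outcome of the array, and let $\bar p$ be the empirical distribution of its $r^2$ entries. In expectation, $r$ random positions meet at least $r/2$ rows. One position from each row met gives a feasible tuple. So $\varphi_{\bar p}(r)\ge1/2$, and Lemma 4.2, with $b_1$ and $D=r^2$, gives $\rho(\bar p)\ge\eta$.

Now $\bar p$ is the average of the empirical distributions of the rows, and row $i$ consists of $r$ independent samples from $p_i$. Using the convexity of $\rho$ and taking expectations, we find an $i$ with
$$\mathbf E\,\varphi_{p_i}(r)\ge\eta .$$

Let $B=\{e:p_i(e)>\exp(T)\,p(e)\}$. The items outside $B$ contribute at least $-1$ to $\mathrm{KL}(p_i\|p)$, because $x\ln(x/y)\ge x-y$. Hence $T\,p_i(B)\le\mathrm{KL}(p_i\|p)+1$. By (9), $\mathbf E\,p_i(B)\le1/r^2$ for large $d$. So some outcome of $p_i$ satisfies
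$$\varphi_{p_i}(r)-r\,p_i(B)\ge\eta-1/r\ge\exp(-(\ln r)^{b_2}).$$
In particular, $p_i(B)\le1/2$.

Let $p'$ be $p_i$ conditioned on avoiding $B$. A sample of size $r$ from $p_i$ meets $B$ with probability at most $r\,p_i(B)$. So $\varphi_{p'}(r)\ge\exp(-(\ln r)^{b_2})$. Lemma 4.2, with $b_2$ and $D=d$, gives $\rho(p')\ge\exp(-5(\ln d)^{b_2})$.

Finally, $p'\le2\exp(T)\,p$ in every coordinate. Since $T\ge(\ln d)^b/2$ and $b>b_2$, for large $d$ we obtain
$$\rho(p)\ge\tfrac12\exp\bigl(-T-5(\ln d)^{b_2}\bigr)\ge4\exp(-2T)=4d^{-1/\lambda}.\qquad■$$

### 4.4 Matroids

We use two theorems of Edmonds [1965a; 1965b]. A set $F$ is the union of $c$ independent sets if and only if $|A|\le c\,\mathrm{rk}(A)$ for all $A\subseteq F$. It contains $c$ disjoint bases of itself if and only if $|F\setminus A|\ge c(\mathrm{rk}(F)-\mathrm{rk}(A))$ for all $A\subseteq F$.

*Proof of Theorem 1.2:* Suppose condition 3 holds, and let $F$ be the set of rank at most $r$. List the $c$ independent sets and the at most $(d+1)^r$ independent subsets of $F$. Every independent set is covered by $c+1$ members of this list, so it is a $(c+1)$-shortlist. Thus 3 implies 2, and the greedy algorithm shows that 2 implies 1.

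Now suppose the class is $\alpha$-approximable for a constant $\alpha>0$, and fix an integer $c>1/\alpha$. In a given matroid, let $F$ maximize $|F|-c\,\mathrm{rk}(F)$. For $A\subseteq U\setminus F$, comparing $F$ with $F\cup A$ gives $|A|\le c\,\mathrm{rk}(A)$. So $U\setminus F$ is the union of $c$ independent sets. Comparing $F$ with its subsets shows that $F$ contains $c$ disjoint bases of itself. It remains to bound $R=\mathrm{rk}(F)$.

Suppose $R$ is unbounded over the class. Let $p$ be uniform on the $cR$ elements of these bases, so that $\rho(p)=1/c$. The span of $j$ elements meets each basis in at most $j$ elements, and so has $p$-measure at most $j/R$. For $s=R/\ln R$ it follows that $\varphi_p(s)\to1$ as $R\to\infty$. On the other hand, with $\theta=1/2$, inequality (5) gives $\varphi_p(s\,\Gamma(s))\le1/c+o(1)$. Lemma 4.1 now yields $\alpha\le1/c$, a contradiction. ■

## 5. DISCUSSION AND OPEN PROBLEMS

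Segmentation was proposed as a way of measuring what customer data is worth to a decision maker. Our results separate two uses of the data. Choosing among candidate decisions is easy, by the greedy algorithm. Constructing the candidates from the data adds little to what can be guaranteed in the worst case, in the settings and under the assumptions above. Better guarantees must come from conditions on the customers, such as the density assumption of Kleinberg et al. [2004] or the independence assumption of Drygala et al. [2025].

Unlike the other three theorems, Theorem 1.1 is not an exact characterization. From a constant-factor algorithm it yields ratio $\exp((\ln d)^b)$ for every $b>0$, with lists of quasi-polynomial size. It does not yield a constant ratio with lists of polynomial size. The loss in the ratio arises because a profile may decline gradually over many scales, and Lemma 4.1 gives up a factor of $\alpha$ at each. We do not know how much of either loss is necessary.

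It would also be good to replace Hypothesis A by a weaker assumption. It enters only through Theorem 3.1 and Lemma 4.1, so what is needed is a smaller reduction with a comparable gap.

Finally, Theorems 1.1 and 1.2 let $k$ grow with the input, and Theorem 1.3 gives the threshold in the limit of large $k$. The classification for a given small $k$ remains open, as does the classification of general convex domains.

## REFERENCES

AHLSWEDE, R., GÁCS, P., AND KÖRNER, J. 1976. Bounds on conditional probabilities with applications in multi-user communication. *Z. Wahrscheinlichkeitstheorie verw. Gebiete 34*, 157–177.

ALON, N. AND SUDAKOV, B. 1999. On two segmentation problems. *J. Algorithms 33*, 173–184.

BARAK, B., RAGHAVENDRA, P., AND STEURER, D. 2011. Rounding semidefinite programming hierarchies via global correlation. In *IEEE Symposium on Foundations of Computer Science*.

BARVINOK, A. 2014. Thrifty approximations of convex bodies by polytopes. *Int. Math. Res. Notices*. arXiv:1206.3993.

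CHAN, S. O. 2016. Approximation resistance from pairwise-independent subgroups. *J. ACM 63*, 3.

DINUR, I. 2007. The PCP theorem by gap amplification. *J. ACM 54*, 3.

DODIS, Y., GURUSWAMI, V., AND KHANNA, S. 1999. The 2-catalog segmentation problem. In *ACM-SIAM Symposium on Discrete Algorithms*.

DRYGALA, M., LATTANZI, S., MAGGIORI, A., STOURAS, M., SVENSSON, O., AND VASSILVITSKII, S. 2025. Data-driven solution portfolios. In *Innovations in Theoretical Computer Science*. arXiv:2412.00717.

EDMONDS, J. 1965a. Minimum partition of a matroid into independent subsets. *J. Res. Nat. Bur. Standards 69B*, 67–72.

EDMONDS, J. 1965b. Lehman's switching game and a theorem of Tutte and Nash-Williams. *J. Res. Nat. Bur. Standards 69B*, 73–77.

ERDŐS, P. 1964. On extremal problems of graphs and generalized graphs. *Israel J. Math. 2*, 183–190.

FEIGE, U. 2002. Relations between average case complexity and approximation complexity. In *ACM Symposium on Theory of Computing*.

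FEIGE, U. AND KILIAN, J. 1998. Zero knowledge and the chromatic number. *J. Comput. Syst. Sci. 57*, 187–199.

GUPTA, S., MOONDRA, J., AND SINGH, M. 2023. Balancing notions of equity: Trade-offs between fair portfolio sizes and achievable guarantees. arXiv:2311.03230.

KILIAN, J., PETRANK, E., AND TARDOS, G. 1997. Probabilistically checkable proofs with zero knowledge. In *ACM Symposium on Theory of Computing*.

KLEINBERG, J., PAPADIMITRIOU, C., AND RAGHAVAN, P. 2004. Segmentation problems. *J. ACM 51*, 2, 263–280.

MANURANGSI, P. 2026. Almost-polynomial ratio Almost-ETH-hardness of approximating densest $k$-subgraph. arXiv:1611.05991, revision of October 2026. An earlier version appeared in *ACM Symposium on Theory of Computing*, 2017.

MCDIARMID, C. 1989. On the method of bounded differences. In *Surveys in Combinatorics*. Cambridge University Press, 148–188.

NEMHAUSER, G., WOLSEY, L., AND FISHER, M. 1978. An analysis of approximations for maximizing submodular set functions—I. *Mathematical Programming 14*, 265–294.

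RAGHAVENDRA, P. AND TAN, N. 2012. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *ACM-SIAM Symposium on Discrete Algorithms*.

SAUER, N. 1972. On the density of families of sets. *J. Combin. Theory Ser. A 13*, 145–147.

SHELAH, S. 1972. A combinatorial problem; stability and order for models and theories in infinitary languages. *Pacific J. Math. 41*, 247–261.

SZEGEDY, B. 2014. An information theoretic approach to Sidorenko's conjecture. arXiv:1406.6738.
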